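# Distractors Multiply the Cost of Facts: A Square-Root Head Threshold for Fact Storage in Transformer Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

An MLP can store $F$ facts with $O(F\log F)$ parameters. Garcia et al. (2026) show that a Transformer block inherits this rate if attention hands the MLP a nearly clean key. We determine the cost without that hypothesis on their recall task, where the key is hidden among $J$ junk tokens. The embeddings are frozen and isotropic, the junk vocabulary is large, and the attention scores have too few parameters to memorize the keys.

With $H=o(\sqrt J)$ heads, every block needs $(1-o(1))(J/H)\,F\log_2F$ bits. This holds for any network after attention, even when the embedding dimension far exceeds $J$. A one-hidden-layer MLP matches the bound, including its leading constant when $H=1$ or $H\to\infty$.

This trade-off suggests that the optimal rate requires $J$ heads, but it ends abruptly near $\sqrt J$. Slightly more than $\sqrt J\log F$ heads of dimension $J$ suffice for $O(F\log F)$ bits. The reason is that a gated MLP layer can turn pairs of heads into new heads.

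## 1 Introduction

Language models hold much of their factual knowledge in MLP layers. Explicit constructions now store $F$ key–value pairs with $O(F\log F)$ parameters, which matches the counting bound (Dugan et al., 2025; Garcia et al., 2026). Inside a Transformer, however, the MLP receives whatever attention extracts from the context, which need not be the key.

Garcia et al. study this interface through a task in which one key is surrounded by $J$ junk tokens. Their Theorem 5.2 keeps the $F\log F$ rate provided the attention output stays within a small *noise ceiling* of the key. They also observe that the noise grows with the amount of junk. What storage costs when attention cannot isolate the key is left open. The counting bound does not depend on $J$, and communication lower bounds for attention say nothing once the embedding dimension exceeds $J$.

Our approach is to measure how much of the block's knowledge about a key is still usable after attention has mixed the key with junk. This gives three results.

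- **A lower bound for every readout (Sections 3 and 4.1).** With $H=o(\sqrt J)$ heads, each fact costs at least $J/H$ times its information content, asymptotically. At the budget of Garcia et al., accuracy tends to zero, and their noise ceiling cannot be met.
- **A matching construction (Section 4.2).** Nearly uniform heads followed by one ReLU layer attain this cost.
- **A threshold at $\sqrt J$ heads (Section 5).** Once $H\gg\sqrt J\log F$, the cost returns to $O(F\log F)$ bits.

For example, take $J=F^{1/10}$, embedding dimension $d=F^{2/5}$, and $H=\lfloor J^\gamma\rfloor$. The optimal number of bits per fact is then as follows.

| Number of heads | Bits per fact |
|---|---|
| $0\le\gamma<1/2$ | $(1+o(1))\,J^{1-\gamma}\log_2F$ |
| $1/2<\gamma\le1$ | $\Theta(\log F)$ |

Thus the optimal rate of an MLP does not automatically carry over to the block around it. The number of heads needed to restore it is $\sqrt J$, up to about one logarithmic factor.

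## 2 Preliminaries

### 2.1 Formalizing Recall Among Distractors

Let $\nu$ be the uniform law on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Draw keys $k_1,\dots,k_F$, values $v_1,\dots,v_F$, and $V_J$ junk embeddings independently from $\nu$. The fact set is a bijection $f:[F]\to[F]$. The query token has a fixed embedding, and we choose coordinates so that it is $q=\sqrt d\,e_d$.

**Definition 2.1 (Recall task; Garcia et al., Definition 3.2).** A prompt consists of a uniformly random key $k_i$, $J$ independent uniform junk tokens, and the query. The correct answer is $v_{f(i)}$.

As in their experiments on this task, there are no positional encodings. We write $x_0=k_i$ for the key and $x_1,\dots,x_J$ for the junk. We set $n=J+1$ and $L=\log F$, with natural logarithms unless marked otherwise. The letters $c,C$ denote positive absolute constants.

### 2.2 Model Classes

**Blocks.** Since the query is fixed, the query and key matrices of head $h$ act only through a *score vector* $w_h\in\mathbb R^d$. The head outputs

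$$
z_h=\frac{e^{\langle w_h,q\rangle}q+\sum_{t=0}^Je^{\langle w_h,x_t\rangle}x_t}{e^{\langle w_h,q\rangle}+\sum_{t=0}^Je^{\langle w_h,x_t\rangle}}.
$$

Let $Z\in\mathbb R^{H\times d}$ have rows $z_h$. A *block* consists of $H$ score vectors and a measurable *readout* $g:\mathbb R^{H\times d}\to\mathbb R^d$. The readout covers the value and output projections, the residual connection, normalization, and an MLP of any depth.

**Definition 2.2 (Precision).** At precision $p$, the coordinates of the score vectors come from a fixed set of $2^p$ numbers. A block is *correct* on a prompt if

$$
\langle g(Z'),v_{f(i)}\rangle>\langle g(Z'),v_j\rangle\quad\text{for all }j\ne f(i)\text{ and all }Z'\text{ with }\|Z'-Z\|_{\mathrm F}\le2^{-p}.
$$

That is, the answer must survive round-off in the attention output.

**Definition 2.3 (Size and accuracy).** A *$B$-bit class* is a set of at most $2^B$ blocks, fixed in advance. Any rule may select a block from it after seeing $f$ and all embeddings. The *accuracy* is the probability, over the embeddings and the prompt, that the selected block is correct.

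An architecture with $W$ parameters of $b$ bits each is a $Wb$-bit class.

**Standing regime.** Asymptotic statements take $F\to\infty$, $p=\lceil30\log_2F\rceil$, and

$$
L^4\le J\le d,\qquad H\le d/2-1,\qquad HdL=o(F),\qquad V_J\ge FJ^3. \tag{R}
$$

The third condition gives the score vectors less than one bit per key. Remark 4.2 weakens the fourth.

### 2.3 Related Work

The closest work is Garcia et al. (2026), whose task we use. Nichani et al. (2024) construct one-layer Transformers that recall facts among noise tokens. Their attention layer grows with the number of relevant tokens, which lets it filter out the noise. Vural et al. (2026) study how context length affects learning when a trigger vector marks the relevant token. Here the key is unmarked, and the bounds concern storage.

Sanford et al. (2024) and Yu et al. (2025) prove lower bounds involving the number of heads. Both exploit a context that is long relative to the size of the attention output. Our bound applies when $d\gg J$, where a large enough readout does solve the task. Appendix B credits the tools we use.

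## 3 Heads, Leverage, and Information

Two observations underlie the results. The first limits what individual heads convey about a token. The second shows what pairs of heads add.

### 3.1 Attention Passes an $H/J$ Share of What Is Known About a Token

The attention weights depend only on the projections of the tokens onto a subspace of dimension $H+1$. Given these projections, attention acts on the other coordinates as a fixed $H\times n$ matrix. The leverage scores $\ell_0,\dots,\ell_J$ of its columns sum to at most $H$. A key that looks like any other token therefore has expected leverage at most $H/n$.

> **Key Result: Leverage limits information**
>
> **Lemma 3.1 (Informal).** Let the tokens be i.i.d., and let $U$ be side information about $x_0$. Up to round-off in $Z$,
> $$I(U;Z)\le\mathbb E[\ell_0\,\kappa]+O(H^2p/J),$$
> where $\kappa\ge0$ is a pointwise measure of the information in $U$, with $\mathbb E\kappa\le I(U;x_0)$.
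>
> Lemma A.2 gives the formal statement and proof.

Selecting one of $F$ answers takes $\log F$ nats. When the error term is small, the block must therefore know about $(J/H)\log F$ nats of each key.

### 3.2 Pairs of Heads Act as Heads

The error term accounts for $O(H^2)$ numbers, including the inner products between attention patterns. These numbers can be put to use. If $y_t$ consists of $J$ coordinates of $x_t$ that the scores ignore, then the $y_t$ are nearly orthogonal, and

$$
\frac1J\Big\langle\sum_te^{\langle w,x_t\rangle}y_t,\ \sum_te^{\langle w',x_t\rangle}y_t\Big\rangle\approx\sum_te^{\langle w+w',x_t\rangle}. \tag{1}
$$

A bilinear MLP layer computes the left side. The right side belongs to a *virtual head* with score vector $w+w'$. So $H$ heads yield on the order of $H^2$ virtual heads, and near $H=\sqrt J$ there is one for each token.

## 4 Storage Cost with Few Heads

### 4.1 Lower Bound

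> **Key Result: Distractors multiply the cost of a fact by $J/H$**
>
> **Theorem 4.1.** Assume (R) and $H=o(\sqrt J)$. For fixed $\alpha>0$, accuracy at least $\alpha$ requires
> $$B\ge(\alpha^2-o(1))\,\frac JH\,F\log_2F.$$
> Moreover, for some absolute $c>0$, accuracy $1/2$ requires $B=\Omega((J/H)F\log F)$ whenever $H\le c\sqrt J$.
>
> Theorem A.4 gives a non-asymptotic statement and the proof.

**Remark 4.2 (Smaller junk vocabularies).** Suppose the readout is built without seeing the junk embeddings, and only the score vectors are tuned on them. Then $V_J\gg JHdL$ suffices, which can be far smaller than $F$. This is the situation when a fact-storing MLP is inserted into a block with frozen value and output projections.

### 4.2 A Matching Construction

Differences of nearly uniform heads give the matrix $\sum_t\phi(x_t)y(x_t)^\top$. Here $\phi$ consists of a constant and $H-1$ coordinates, and $y$ consists of other coordinates. For each fact, one neuron correlates this matrix with a rank-one sketch of the key.

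**Theorem 4.3.** Assume (R), $H=o(\sqrt J)$, and $d/(JL)\to\infty$. If $H=1$ or $H\to\infty$, then accuracy $1-o(1)$ is attainable with

$$
B=(1+o(1))\,\frac JH\,F\log_2F.
$$

The block has heads of dimension at most $d/H$ and one hidden ReLU layer.

The proof is in Appendix A.4. For bounded $H\ge2$, using a single head matches Theorem 4.1 up to a constant factor.

### 4.3 Consequences for the Noise Ceiling

The quantized Hebbian MLP of Garcia et al. uses $O(F\log F\log d)$ bits. By Theorem 4.1, every block of that size has accuracy $o(1)$ under (R) when $H=o(\sqrt J)$. This does not contradict their theorem, because its hypothesis fails.

**Corollary 4.4.** Assume (R) and $H=o(\sqrt J)$. Suppose the value and output projections form a linear map $\mathcal L$ of norm at most $F$, described by $O(F\log F)$ bits. Then $\|\mathcal L(Z)-k_i\|>\|k_i\|/100$ with probability $1-o(1)$.

The proof is in Appendix A.6.

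## 5 Recovering the Optimal Rate

### 5.1 About $\sqrt J$ Heads Suffice

Split the heads into two groups, and assign each key to the direction it scores highest on in each group. Up to logarithms, the key has weight about $\sqrt J$ in each of these heads, whose total weight is at least of order $J$. Neither head isolates it. In their product (1), its weight is about $J$, which is enough to exceed the fluctuations of the junk.

> **Key Result: The trade-off ends at $\sqrt J$ heads**
>
> **Theorem 5.1.** Assume (R), $H/(\sqrt J\log F)\to\infty$, and $d\ge HJ$. Then accuracy $1-o(1)$ is attainable with $O(F\log F)$ bits and $O(F\log F)$ nonzero weights. The block has heads of dimension $J\le d/H$, followed by one bilinear layer and two ReLU layers.
>
> The proof is in Appendix A.5.

This bit count is optimal up to a constant factor for any number of heads (Remark A.5).

### 5.2 Placing the MLP Before Attention

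The extra cost comes from looking up the fact after the tokens have been mixed.

**Proposition 5.2.** Under (R), a one-hidden-layer ReLU MLP applied to each token, followed by one uniform attention head, has accuracy $1-o(1)$ with $O(F\log F)$ bits.

The proof is in Appendix A.6. With one head, exchanging the two sublayers therefore changes the cost by a factor of order $J$. This is consistent with evidence that language models look up facts at the subject token and move them afterwards (Meng et al., 2022; Geva et al., 2023).

## 6 Discussion

The storage cost of a block depends jointly on the facts, the context, and the heads. Below $\sqrt J$ heads, doubling the heads halves the cost. Within about a logarithmic factor above $\sqrt J$, the remaining overhead of order $\sqrt J$ disappears.

The lower bound needs frozen embeddings, since a learned coordinate could mark the keys. It also needs a large junk vocabulary, so it does not apply to the experiments of Garcia et al., whose default is $V_J=9$. Our constructions use sparse or factored weights and are optimal in bits. We make no claim about their size as dense matrices.

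The cost in the window $\sqrt J\lesssim H\lesssim\sqrt J\log F$ remains open. We also do not know whether Theorem 5.1 holds with one hidden layer, or with heads of dimension much smaller than $J$.

## References

- N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
- A. Dembo, A. Kagan, L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.
- O. Dugan et al. Constructing efficient fact-storing MLPs for Transformers. arXiv:2512.00207, 2025.
- R. Garcia, J. Liu, R. Junkins, S. Eyuboglu, A. Rudra, C. Ré. MLPs are Hebbians: Constructing efficient fact-storing MLPs for Transformers. arXiv:2607.10034, 2026.
- M. Geva, J. Bastings, K. Filippova, A. Globerson. Dissecting recall of factual associations in auto-regressive language models. EMNLP, 2023.
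- S. Kamath, C. Nair. The strong data processing constant for sums of i.i.d. random variables. ISIT, 2015.
- G. Lample, A. Sablayrolles, M. Ranzato, L. Denoyer, H. Jégou. Large memory layers with product keys. NeurIPS, 2019.
- K. Meng, D. Bau, A. Andonian, Y. Belinkov. Locating and editing factual associations in GPT. NeurIPS, 2022.
- E. Nichani, J. D. Lee, A. Bietti. Understanding factual recall in Transformers via associative memories. arXiv:2412.06538, 2024.
- A. No, T. Weissman. Rateless lossy compression via the extremes. *IEEE Trans. Inf. Theory*, 2016.
- O. Rioul. Information theoretic proofs of entropy power inequalities. *IEEE Trans. Inf. Theory*, 2011.
- C. Sanford, D. Hsu, M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.
- N. M. Vural, A. Bietti, M. Soltanolkotabi, D. Wu. Learning to recall with Transformers beyond orthogonal embeddings. arXiv:2603.15923, 2026.
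- P. Yu, H. Jiang, Z. Bao, R. Yu, Q. Li. The effect of attention head count on Transformer approximation. arXiv:2510.06662, 2025.
- R. Zamir, M. Feder. A generalization of the entropy power inequality with applications. *IEEE Trans. Inf. Theory*, 1993.

## Appendix A: Theory

We write $\mathsf h$ for differential entropy and $\operatorname{Ent}$ for discrete entropy. Two standard facts are used repeatedly.

- **Superadditivity.** For independent $X_1,\dots,X_N$, we have $\sum_tI(X_t;Y)\le I(X_1,\dots,X_N;Y)$.
- **Fano's inequality.** If an event has probability $\alpha$ under the law of $(U,X)$ and at most $1/F$ under the product of its marginals, then $I(U;X)\ge\alpha L-\log2$.

### A.1 Attention as an Information Channel

**Lemma A.1 (Zamir–Feder inequality for vectors).** Let $X$ have independent rows $X_1,\dots,X_N\in\mathbb R^D$ with finite second moments and finite entropies. Let $O\in\mathbb R^{H\times N}$ have orthonormal rows, and let $O_t$ be its columns. Then

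$$
\mathsf h(OX)\ge\sum_t\|O_t\|^2\,\mathsf h(X_t).
$$

*Proof.* The case $D=1$ is the inequality of Zamir and Feder (1993); see Rioul (2011) for this form. Let $X^j$ be the $j$th column of $X$. Its entries are independent given the earlier columns $X^{<j}$. The chain rule and the scalar case give

$$
\mathsf h(OX)\ge\sum_j\mathsf h(OX^j\mid X^{<j})\ge\sum_j\sum_t\|O_t\|^2\,\mathsf h(X_t^j\mid X_t^{<j})=\sum_t\|O_t\|^2\,\mathsf h(X_t).\qquad\square
$$

**Setup.** In this subsection the score vectors are fixed, $H\le d/2-1$, and $x_0,\dots,x_J$ are i.i.d. from $\nu$. Choose an $(H+1)$-dimensional subspace containing $q$ and all $w_h$. Its orthogonal complement has dimension $D=d-H-1\ge d/2$.

Decompose $x_t=(s_t,\rho_ty_t)$ accordingly. Here $y_t$ is uniform on the sphere of radius $\sqrt D$ and independent of $s_t$, while $\rho_t\le\sqrt2$ is a function of $s_t$. Put $S=(s_0,\dots,s_J)$, and let $Y$ have rows $y_t$. Then

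$$
Z=(Z^\parallel,AY),
$$

where $A_{ht}$ is $\rho_t$ times the attention weight of head $h$ on token $t$. Both $Z^\parallel$ and $A$ are functions of $S$.

**A perturbed output.** Fix $0<\xi\le1/d$. Rescale each $y_t$ by an independent factor so that the result $\tilde y_t$ is uniform on the shell $\sqrt D-\xi\le\|y\|\le\sqrt D$. Round the entries of $Z^\parallel$ to multiples of $\xi$, giving $\hat Z^\parallel$. With an independent standard Gaussian matrix $N\in\mathbb R^{H\times D}$, set

$$
\tilde Z^\perp=A\tilde Y+\xi N,\qquad\tilde Z=(\hat Z^\parallel,\tilde Z^\perp).
$$

Each row of $A(\tilde Y-Y)$ has norm at most $\sqrt2\,\xi$. Hence

$$
\mathbb E\|\tilde Z-Z\|_{\mathrm F}^2\le\xi^2\big(H(H+1)+2H+HD\big)\le d^2\xi^2, \tag{2}
$$

and the same bound holds for every fixed prompt.

Define $\Sigma=AA^\top+\xi^2I$ and $\ell_t=A_t^\top\Sigma^{-1}A_t$, where $A_t$ is column $t$ of $A$. Then $0\le\ell_t\le1$ and $\sum_t\ell_t\le H$. By symmetry, $\mathbb E\ell_0\le H/n$.

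**Lemma A.2 (Leverage bound).** Let $U$ take finitely many values, with $(U,x_0)$ independent of the junk and the perturbations. Let $\kappa=\kappa(U,s_0)$ be the Kullback–Leibler divergence of the law of $y_0$ given $(U,s_0)$ from the uniform law. Then $\mathbb E\kappa\le I(U;x_0)$, and

$$
I(U;\tilde Z)\le\mathbb E[\ell_0\kappa]+\frac{CH^2\log(1/\xi)}n.
$$

*Proof.* The first claim holds because $\mathbb E\kappa=I(U;y_0\mid s_0)$.

**Symmetrize.** Put $U_0=U$. Attach a variable $U_t$ to each junk token so that the pairs $(U_t,x_t)$ are i.i.d. Write $\mathbf U=(U_0,\dots,U_J)$ and $\kappa_t=\kappa(U_t,s_t)$. The output treats all tokens alike, so superadditivity gives

$$
nI(U;\tilde Z)\le I(\mathbf U;\tilde Z).
$$

**Reveal the Gram matrix.** Round the entries of $\Sigma$ to multiples of $\zeta=\xi^2/(2H^2D)$ and add $H\zeta I$. Since $\Sigma\succeq\xi^2I$, the result $\hat\Sigma$ satisfies

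$$
\Sigma\preceq\hat\Sigma\preceq\Big(1+\frac1{HD}\Big)\Sigma.
$$

The entries of $\Sigma$ and $Z^\parallel$ are bounded by $3$ and $\sqrt d$ respectively. Thus $\Psi=(\hat\Sigma,\hat Z^\parallel)$ is a function of $S$ with $\operatorname{Ent}(\Psi)\le CH^2\log(1/\xi)$. By data processing and the chain rule,

$$
I(\mathbf U;\tilde Z)\le I(\mathbf U,S;\Psi,\tilde Z^\perp)=\operatorname{Ent}(\Psi)+\mathsf h(\tilde Z^\perp\mid\Psi)-\mathsf h(\tilde Z^\perp\mid\mathbf U,S). \tag{3}
$$

We compare both differential entropies with

$$
h_*=\frac{HD}2\log(2\pi e)+\frac D2\,\mathbb E\log\det\Sigma.
$$

**Bound the first entropy from above.** The $\tilde y_t$ are independent, centered, and independent of $S$. Therefore $\mathbb E[\tilde Z^\perp(\tilde Z^\perp)^\top\mid S]\preceq D\Sigma\preceq D\hat\Sigma$. Entropy is at most cross-entropy against the law with independent $\mathcal N(0,\hat\Sigma)$ columns, so

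$$
\mathsf h(\tilde Z^\perp\mid\Psi)\le\frac{HD}2\log(2\pi e)+\frac D2\,\mathbb E\log\det\hat\Sigma\le h_*+\frac12.
$$

**Bound the second entropy from below.** By Stirling's formula, the ball of radius $\sqrt D$ has volume at least $(2\pi e)^{D/2}/(3\sqrt D)$. The shell contains at least a $\xi/\sqrt D$ fraction of it. Given the values of $(\mathbf U,S)$, the $\tilde y_t$ are independent, and the entropy of $\tilde y_t$ equals

$$
\log\operatorname{vol}(\text{shell})-\kappa_t\ \ge\ \frac D2\log(2\pi e)-\log\frac{3D}\xi-\kappa_t.
$$

Apply Lemma A.1 to the rows of $\tilde Y$ and $N$, with $O=\Sigma^{-1/2}[A,\ \xi I]$. Its squared column norms sum to $H$, and the first $n$ of them are the $\ell_t$. Multiplication by $\Sigma^{1/2}$ adds $\frac D2\log\det\Sigma$ to the entropy. Hence

$$
\mathsf h(\tilde Z^\perp\mid\mathbf U,S)\ge h_*-H\log\frac{3D}\xi-\mathbb E\sum_t\ell_t\kappa_t.
$$

**Combine.** Substitute both bounds into (3), use $\mathbb E\sum_t\ell_t\kappa_t=n\,\mathbb E[\ell_0\kappa]$, and divide by $n$. $\square$

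Leverage and information may be correlated, since a block could store more about the keys that attention favors. The next lemma shows that this does not help at high accuracy.

**Lemma A.3 (Success probability).** In the setting of Lemma A.2, attach a measurable set $\mathcal D_u\subseteq\mathbb R^{H\times d}$ to each value $u$. Suppose that $\Pr(z\in\mathcal D_U)\le1/F$ for every fixed $z$. Then

$$
\Pr(\tilde Z\in\mathcal D_U)\,\sqrt L\le\sqrt{\frac Hn\,I(U;x_0)}+\sqrt\Delta,\qquad\Delta=2+\frac{CH^2\log(1/\xi)}n.
$$

*Proof.* Let $\mathcal E=\{\tilde Z\in\mathcal D_U\}$.

**Erase expensive keys.** For $\tau>0$, set $U^\tau=U$ if $\kappa\le\tau$, and $U^\tau=*$ otherwise. Put $\mathcal D_*=\emptyset$. Erasure is determined by $(U,s_0)$, so the divergence attached to an unerased value is still $\kappa$. The divergence attached to $*$ is at most $\log(1/\Pr(*\mid s_0))$, which contributes at most $1/e$ in expectation. Lemma A.2 and Fano's inequality, applied to $U^\tau$, give

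$$
L\Pr(\mathcal E,\ \kappa\le\tau)\le\mathbb E[\ell_0\kappa\,\mathbf 1_{\kappa\le\tau}]+\Delta.
$$

**Integrate over the threshold.** Fix $\tau_0>0$ and let $\bar\kappa=\max(\kappa,\tau_0)$. Integrating against $\tau^{-2}\,d\tau$ on $[\tau_0,\infty)$ gives

$$
L\,\mathbb E[\mathbf 1_{\mathcal E}/\bar\kappa]\le\mathbb E[\ell_0\kappa/\bar\kappa]+\frac\Delta{\tau_0}\le\frac Hn+\frac\Delta{\tau_0}.
$$

By Cauchy–Schwarz,

$$
L\Pr(\mathcal E)^2\le L\,\mathbb E[\mathbf 1_{\mathcal E}/\bar\kappa]\ \mathbb E\bar\kappa\le\Big(\frac Hn+\frac\Delta{\tau_0}\Big)\big(I(U;x_0)+\tau_0\big).
$$

The infimum of the right side over $\tau_0$ is the square of the claimed bound. $\square$

### A.2 The Storage Lower Bound

**Theorem A.4.** Let $H\le d/2-1$ and $p\ge\log_2F$. Consider a $B$-bit class at precision $p$. Suppose that, for fixed keys and values, the selection rule returns at most $2^{B_J}$ blocks as the junk embeddings vary. (One may always take $B_J=B$.) Then the accuracy is at most

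$$
\sqrt{\frac HJ\cdot\frac B{F\log_2F}}+C\sqrt{\frac{J+H^2p}{JL}}+\sqrt{\frac{Hdp}F}+\sqrt{\frac{JB_J}{V_J}}+\frac{J^2}{V_J}. \tag{4}
$$

*Proof.* We may assume $d\le F$ and $J^2\le V_J$, since otherwise (4) exceeds one. Condition on the values and on any random seed of the rule. Let $\theta$ be the selected block and $w$ its score vectors.

**Replace the junk by fresh vectors.** At a cost of $J^2/V_J$ in probability, let the junk indices form a uniformly random tuple $T$ of distinct elements. Draw $\lfloor V_J/J\rfloor$ disjoint tuples of this kind. Superadditivity and symmetry give

$$
I(\theta;x_1,\dots,x_J\mid k_1,\dots,k_F,T)\le\frac{B_J\log2}{\lfloor V_J/J\rfloor}.
$$

By Pinsker's inequality, replacing $x_1,\dots,x_J$ with independent draws from $\nu$ changes the accuracy by at most $\sqrt{JB_J/V_J}$.

**Measure what the block knows.** Put $U=(\theta,i)$. The index $i$ is uniform and independent of the keys and of $\theta$. Superadditivity over the keys gives

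$$
I(U;x_0)=\frac1F\sum_{j=1}^FI(\theta;k_j)\le\frac{B\log2}F,\qquad I(w;x_0)\le\frac{Hdp\log2}F. \tag{5}
$$

Let $\mathcal D_{(\theta,i)}$ be the set of attention outputs that $\theta$ decodes to $v_{f(i)}$. For fixed $\theta$, these $F$ sets are disjoint. Hence $\Pr(z\in\mathcal D_U\mid w)\le1/F$ for every $z$.

Take $\xi=2^{-p}/(dF)$. By (2) and Markov's inequality, the accuracy with fresh junk is at most $\Pr(\tilde Z\in\mathcal D_U)+F^{-2}$.

**Make the key uniform given the scores.** Condition on $w$. Let $P(u,x)$ be the density of $(U,x_0)$ with respect to counting measure times $\nu$, with marginals $P(u)$ and $P(x)$. Introduce a symbol $\bot$ with $\mathcal D_\bot=\emptyset$, and define

$$
P'(u,x)=\frac{P(u,x)}{\max(1,P(x))},\qquad P'(\bot,x)=(1-P(x))_+.
$$

Under $P'$ the key has law exactly $\nu$. Since $P'(u,x)\le P(u,x)$ for $u\ne\bot$, the hypothesis of Lemma A.3 still holds. Passing from $P$ to $P'$ lowers the success probability by at most $\int(P(x)-1)_+\,d\nu$. By Pinsker's inequality and (5), this loss averages to at most $\sqrt{Hdp/F}$ over $w$.

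Mutual information under $P'$ is at most the divergence of $P'$ from any product law. Take the product of $\nu$ with the law giving mass $P(u)/2$ to $u$ and $1/2$ to $\bot$. Since $P'(\bot,x)\le1$,

$$
I_{P'}(U;x_0)\le\log2+\mathbb E_P\log_+\frac{P(U,x_0)}{P(U)}\le2+\mathbb E_P\log\frac{P(U,x_0)}{P(U)}.
$$

The second step uses $t\log_+t\le t\log t+1/e$. Because $w$ is a function of $U$, the last expectation averages over $w$ to $I(U;x_0)$.

**Combine.** Apply Lemma A.3 under $P'$ and average over $w$ with Jensen's inequality:

$$
\Pr(\tilde Z\in\mathcal D_U)\le\sqrt{\frac H{nL}\Big(\frac{B\log2}F+2\Big)}+\sqrt{\frac\Delta L}+\sqrt{\frac{Hdp}F}.
$$

Since $\log(1/\xi)\le3p$, adding the earlier losses gives (4). $\square$

*Proof of Theorem 4.1 and Remark 4.2.* We may assume $B\le(J/H)F\log_2F$. Under (R), the last three terms of (4) are then $o(1)$, and the second is $O(H/\sqrt J)+o(1)$. Both claims of the theorem follow. For the remark, take $B_J=Hdp$. $\square$

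**Remark A.5 (Any number of heads).** Condition on the values and the junk embeddings. The mutual information between $U=(\theta,i)$ and the prompt is at most $(B\log2)/F$, as in (5). Fano's inequality shows that accuracy $\alpha$ always requires $B\ge F(\alpha\log_2F-1)$.

### A.3 Tools for the Constructions

Assume (R) from now on. The constructions do not look at the junk embeddings, and the junk indices are distinct with probability $1-o(1)$. We may therefore treat $x_0,\dots,x_J$ as i.i.d. from $\nu$, independent of the other keys and of the values. We write $x[a]$ for coordinate $a$ of $x$.

A draw from $\nu$ can be written as $\sqrt d\,\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. Also, if $x$ is uniform on a sphere of radius $\rho$ in $\mathbb R^m$, comparison of even moments with a Gaussian gives

$$
\mathbb Ee^{\langle u,x\rangle}\le e^{\rho^2\|u\|^2/(2m)}. \tag{6}
$$

**Lemma A.6 (Sign codes).** Fix a set of $r=\lceil32L\rceil$ coordinates. Let $c(x)$ hold the signs of $x$ on this set and zeros elsewhere. With probability $1-o(1)$:

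1. $\langle c(k_i),k_i\rangle\ge3r/4$, and $\langle c(k_{i'}),x_t\rangle<r/2$ for all $(i',t)\ne(i,0)$.
2. Every positive multiple of $c(v_{f(i)})$ decodes to $v_{f(i)}$.

*Proof.* For $x\sim\nu$, the law of large numbers gives $\langle c(x),x\rangle/r\to\sqrt{2/\pi}>3/4$ in probability. For an independent $x'\sim\nu$, (6) gives $\Pr(\langle c(x),x'\rangle\ge r/2)\le e^{-r/8}\le F^{-4}$. Take a union bound over $O(F^2)$ pairs. $\square$

The next lemma removes the softmax denominator by sending almost all attention to the query token.

**Lemma A.7 (Unnormalized heads).** Let $\mathcal G$ be the event that every coordinate of every $x_t$ has magnitude at most $3\sqrt L$. Put $\omega_t=\min\{2,\exp(20L\,x_t[d]/\sqrt d)\}$. Then $\Pr(\mathcal G)\to1$, and $\max_t|\omega_t-1|=o(1)$ on $\mathcal G$.

Give a head the score vector $u+(20L/\sqrt d)\,e_d$, where $u[d]=0$ and $\|u\|_1\le\sqrt L$. On $\mathcal G$, its output times $F^{20}$ agrees with

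$$
\sum_{t=0}^J\omega_te^{\langle u,x_t\rangle}x_t \tag{7}
$$

to within $2F^{-10}$ in every coordinate but the last. This includes the perturbation of Definition 2.2. The coordinates of (7) have magnitude at most $F^5$.

*Proof.* By (6), $\mathcal G$ fails with probability at most $2ndF^{-9/2}$. On $\mathcal G$, the exponent in $\omega_t$ is $O(L^{3/2}/\sqrt d)=o(1)$, and $e^{\langle u,x_t\rangle}\le F^3$. So the total unnormalized weight of the $x_t$ and the coordinates of (7) are at most $F^5$ in magnitude.

The query has weight $F^{20}$ and contributes only to the last coordinate. The denominator therefore causes an error of at most $F^{5+5-20}$. The perturbation adds at most $F^{20}2^{-p}\le F^{-10}$. $\square$

### A.4 The Few-Head Construction

*Proof of Theorem 4.3.* Fix $\epsilon\in(0,1/2)$. Let $\mu$ be the expected largest magnitude among $M$ standard Gaussians. Choose the constant $M$ so that $\mu\ge(1-\epsilon)\sqrt{2\log(2M)}$, and set

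$$
R=\Big\lceil\frac{2(1+3\epsilon)^2nL}{H\mu^2}\Big\rceil.
$$

Let $\phi(x)=(1,x[1],\dots,x[H-1])$, and let $y(x)$ consist of the next $RM$ coordinates. Note that $R\to\infty$ and $RM=o(d/H)$.

**Attention.** Use Lemma A.7 with $u=0$ and with $u=F^{-4}e_h$ for $1\le h<H$. Each head reports only the coordinates $y$. Subtract the first head from each of the others and multiply the differences by $F^4$. By Taylor's theorem, on $\mathcal G$ this linear map yields

$$
\Gamma=\sum_t\omega_t\,\phi(x_t)\,y(x_t)^\top
$$

with error at most $F^{-2}$ per entry.

**Stored data.** For each fact $j$, store the following.

- The vector $\sigma_j$ obtained from $\phi(k_j)/\|\phi(k_j)\|$ by rounding toward zero to multiples of $1/F$.
- A vector $\tau_j\in\{0,\pm1\}^{RM}$. In each of $R$ groups of $M$ coordinates, it holds the sign of the largest-magnitude entry of $y(k_j)$ at that entry's position, and zeros elsewhere.
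- The sign code $c(v_{f(j)})$.

Since $H^2=o(J)$, the number of bits per fact is

$$
R\log_2(2M)+O(HL)\le\Big(\frac{(1+3\epsilon)^2}{(1-\epsilon)^2}+o(1)\Big)\frac JH\log_2F.
$$

**Readout.** With $\vartheta=\sqrt{2nRL}$, output

$$
\sum_j\operatorname{ReLU}\big(\sigma_j^\top\Gamma\tau_j-(1+\epsilon)\vartheta\big)\,c(v_{f(j)}).
$$

The error in $\Gamma$ changes each preactivation by at most $F^{-2}\sqrt H\,R\le1$.

**Cross-talk.** Condition on $\phi(x_t)$ and $x_t[d]$ for all $t$. The remaining $d-H$ coordinates of each token are uniform on a sphere of radius at most $\sqrt d$, independently across tokens. For $j\ne i$, the pair $(\sigma_j,\tau_j)$ is independent of the prompt. Given this pair, (6) shows that $\sigma_j^\top\Gamma\tau_j$ is sub-Gaussian with variance proxy

$$
\frac d{d-H}\,R\sum_t\omega_t^2\,\langle\sigma_j,\phi(x_t)\rangle^2.
$$

We have $\mathbb E\|n^{-1}\sum_t\phi(x_t)\phi(x_t)^\top-I\|_{\mathrm F}^2\le3H^2/n=o(1)$. So with probability $1-o(1)$ over the conditioned coordinates, the proxy is at most $(1+o(1))nR$ for all $\|\sigma_j\|\le1$. Each wrong neuron then fires with probability at most $F^{-(1+\epsilon)^2+o(1)}$. By a union bound, none fires with probability $1-o(1)$.

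**Signal.** For $j=i$, the same estimate shows that the junk contributes $O_P(\sqrt{nR})=o_P(\vartheta)$. Since $H=1$ or $H\to\infty$, we have $\|\phi(k_i)\|^2=(1+o_P(1))H$. The law of large numbers over the $R$ groups shows that the key contributes

$$
\omega_0\,\langle\sigma_i,\phi(k_i)\rangle\,\langle\tau_i,y(k_i)\rangle=(1+o_P(1))\sqrt H\,R\mu.
$$

The choice of $R$ gives $\sqrt H\,R\mu\ge(1+3\epsilon)\vartheta$.

**Combine.** With probability $1-o(1)$, exactly neuron $i$ fires, and Lemma A.6 gives the correct answer. Let $\epsilon\to0$ sufficiently slowly. $\square$

### A.5 The Paired-Head Construction

*Proof of Theorem 5.1.* For a parameter $\lambda$, define

$$
G_1=\lambda\sqrt{J/L},\qquad G_2=\lambda\sqrt{JL},\qquad K_m=\lceil\lambda\sqrt L\,G_m\rceil,\qquad\beta_m=\sqrt{\tfrac12\log G_m}\quad(m=1,2).
$$

Then $2rK_1+K_2=O(\lambda^2\sqrt J\,L)$. Let $\lambda\to\infty$ so slowly that $\lambda\le L$ and $2rK_1+K_2\le H$. We have

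$$
e^{2\beta_m^2}=G_m,\qquad G_m\to\infty,\qquad G_m\le J,\qquad G_1G_2=\lambda^2J.
$$

Among the first $d-1$ coordinates, choose disjoint sets: address sets $\mathcal A_1,\mathcal A_2$ of sizes $K_1,K_2$, a tag set $\mathcal T$ of size $r$, and a carrier set of size $J$. Let $y_t$ be the carrier part of $x_t$. Let $s_t$ collect its address coordinates, its tag coordinates, and its last coordinate.

**Attention.** Use Lemma A.7 with $u=\beta_1e_a\pm e_j$ and with $u=\beta_2e_b$, for $a\in\mathcal A_1$, $j\in\mathcal T$, and $b\in\mathcal A_2$. Each head reports only the carrier. After halving the difference of each $\pm$ pair, we obtain

$$
P_{aj}=\sum_t\omega_te^{\beta_1x_t[a]}\sinh(x_t[j])\,y_t,\qquad Q_b=\sum_t\omega_te^{\beta_2x_t[b]}\,y_t.
$$

**Readout.** A bilinear layer computes $\Gamma_{abj}=\langle P_{aj},Q_b\rangle/J$. On $\mathcal G$, its error is $O(F^{-5})$. A ReLU layer clips each $\Gamma_{abj}$ to $[-1,1]$, giving $\chi_{abj}$.

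For each fact $i'$, let $a(i')$ and $b(i')$ index the largest coordinates of $k_{i'}$ in $\mathcal A_1$ and $\mathcal A_2$. Put

$$
T_{i'}=\sum_{j\in\mathcal T}\operatorname{sign}(k_{i'}[j])\,\chi_{a(i')b(i')j},
$$

and output $\sum_{i'}\operatorname{ReLU}(T_{i'}-2r/3)\,c(v_{f(i')})$. By Lemma A.6, it suffices to show that the error-free sums satisfy $T_i\ge4r/5$ and $T_{i'}<r/2$ for all $i'\ne i$.

**Size.** Each fact uses $2r$ weights equal to $\pm1$ and two addresses, which is $O(L)$ bits. The other layers do not depend on the data. They have $O(rK_1K_2J+d)=O(Hd)$ nonzero weights, which is $o(F/L)$.

**Wrong neurons.** For $i'\ne i$, the tag signs of $k_{i'}$ are independent uniform signs. They are independent of its addresses and of the prompt. Hoeffding's inequality gives $\Pr(T_{i'}\ge r/2)\le e^{-r/8}\le F^{-4}$, and a union bound handles all $i'\ne i$.

**The key has large addresses.** Write $a=a(i)$, $b=b(i)$, $g_1=e^{\beta_1x_0[a]}$, and $g_2=e^{\beta_2x_0[b]}$. We claim that with probability $1-o(1)$,

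$$
g_1\ge G_1\quad\text{and}\quad g_2\ge G_2. \tag{8}
$$

Write $x_0=\sqrt d\,\gamma/\|\gamma\|$. Since $d\ge L^4$, we have $\|\gamma\|\le(1+1/L)\sqrt d$ with probability $1-o(1)$. It then suffices that, for each $m$, some coordinate of $\gamma$ in $\mathcal A_m$ exceeds $2\beta_m(1+1/L)$. Each does so with probability at least $c/(G_m\sqrt L)$, by the Gaussian tail lower bound and $2\beta_m^2\le L$. All $K_m$ coordinates fail with probability at most $e^{-c\lambda}$. This proves (8).

**Signal and cross-talk.** Work on the event (8), which depends only on $s_0$, and fix $j\in\mathcal T$. Let $\psi_t$ and $\psi'_t$ be the coefficients of $y_t$ in $P_{aj}$ and $Q_b$. Then

$$
\Gamma_{abj}=\underbrace{\psi_0\psi_0'\frac{\|y_0\|^2}J}_{\text{signal}}+\underbrace{\sum_{t\ge1}\psi_t\psi_t'\frac{\|y_t\|^2}J}_{N_1}+\underbrace{\frac1J\sum_{t\ne t'}\psi_t\psi'_{t'}\langle y_t,y_{t'}\rangle}_{N_2}.
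$$

For $t\ge1$, (6) and $\sinh^2z\le\cosh2z$ give, conditionally on $s_0$,

$$
\mathbb E\psi_t^2\le CG_1,\qquad\mathbb E(\psi_t')^2\le CG_2,\qquad\mathbb E(\psi_t\psi_t')^2\le CG_1G_2. \tag{9}
$$

**Diagonal cross-talk.** By chi-square concentration, every $\|y_t\|^2/J$ lies in $[1/2,2]$ with probability $1-o(1)$. We may therefore cap these factors at $2$ in $N_1$. The summands are independent given $s_0$. They are centered because each is odd in $x_t[j]$. By (8) and (9),

$$
\frac{\mathbb E[N_1^2\mid s_0]}{(g_1g_2)^2}\le\frac{CJ}{G_1G_2}=\frac C{\lambda^2}.
$$

**Off-diagonal cross-talk.** Given all the $s_t$, the carriers are independent and centered, with covariance at most $2I$. Their inner products are uncorrelated across distinct unordered pairs and have second moment at most $4J$. Thus

$$
\mathbb E[N_2^2\mid s_0,\dots,s_J]\le\frac8J\sum_{t\ne t'}\psi_t^2(\psi'_{t'})^2.
$$

Average over the junk, separating the terms with $t=0$ or $t'=0$. By (8) and (9),

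$$
\frac{\mathbb E[N_2^2\mid s_0]}{(g_1g_2)^2}\le C\Big(\frac J{G_1G_2}+\frac{\sinh^2(x_0[j])}{G_2}+\frac1{G_1}\Big).
$$

The right side tends to zero in expectation.

**Combine.** We have shown that

$$
\frac{\Gamma_{abj}}{g_1g_2}=\omega_0^2\,\frac{\|y_0\|^2}J\,\sinh(x_0[j])+o_P(1).
$$

The coordinate $x_0[j]$ converges in law to a standard Gaussian, and $g_1g_2\to\infty$. Hence $\chi_{abj}=\operatorname{sign}(x_0[j])$ with probability $1-o(1)$, uniformly in $j$. By Markov's inequality, with probability $1-o(1)$ this fails for at most $r/10$ tags. In that case $T_i\ge4r/5$. $\square$

### A.6 Remaining Proofs

Both proofs use the $2rF$-bit MLP

$$
m(x)=\sum_j\operatorname{ReLU}\big(\langle c(k_j),x\rangle-2r/3\big)\,c(v_{f(j)}).
$$

*Proof of Proposition 5.2.* Use the first $r$ coordinates for the sign codes, so that $m(q)=0$. By Lemma A.6, with probability $1-o(1)$ the map $m$ vanishes on all junk tokens in the prompt and sends $k_i$ to a positive multiple of $c(v_{f(i)})$. The average over the prompt therefore decodes correctly. $\square$

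*Proof of Corollary 4.4.* Suppose that, along a subsequence, $\|\mathcal L(Z)-k_i\|\le\sqrt d/100$ with probability at least a constant $\alpha>0$. Form $\lfloor d/r\rfloor$ disjoint sets of $r$ coordinates. On this event, the error has norm at most $\sqrt r/50$ on at least half of the sets. So some fixed set has this property with probability at least $\alpha/2$.

Use that set for the sign codes. Replacing $k_i$ by $\mathcal L(Z')$ then changes each preactivation of $m$ by at most $r/50+o(1)$. By Lemma A.6, the readout $m\circ\mathcal L$ has accuracy at least $\alpha/2-o(1)$. The whole block uses $O(F\log F)$ bits, which contradicts Theorem 4.1. $\square$

## Appendix B: Additional Related Work

**Storage with clean keys.** Barnfield et al. (2026) prove the sharp threshold $d^2=2F\log F$ for linear associative memories queried with exact keys. Dugan et al. (2025) report a trade-off between an MLP's capacity and its usability inside a Transformer. Theorem 4.1 gives a trade-off of this kind that holds for every readout.

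**Sources of the tools.** That a sum of $n$ i.i.d. terms shares a $1/n$ fraction of information with each term is a classical theme (Dembo et al., 2001; Kamath and Nair, 2015). Lemma A.2 addresses several sums whose weights depend on the terms, and it rests on the inequality of Zamir and Feder (1993). Describing a vector by the positions of its largest entries, as in Appendix A.4, is a known low-rate quantizer (No and Weissman, 2016). Addressing $N$ locations with two sets of $\sqrt N$ scores is the idea of product keys (Lample et al., 2019). Appendix A.5 obtains such an address from ordinary heads, after they have already summed over the context.
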